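# Tight Bounds for State Tomography with Limited Entanglement Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring copies of a state in blocks of size $k$ reduces the copy complexity of tomography by a factor $\sqrt k$, and this is optimal [KLMR26, NZ26]. We ask what happens when the limit is placed on the entanglement itself: every effect of the measurement must be a mixture of vectors in which at most $k$ copies are entangled with one another. The saving is then linear in $k$. Learning a $d$-dimensional state of rank at most $r$ to trace distance $\varepsilon$ takes $\Theta(dr^2/(\varepsilon^2\min\{k,r\}))$ copies. In particular, optimal tomography needs entanglement among only $\Theta(r)$ copies, although it needs blocks of size $\Theta(r^2)$.

The lower bound rests on an extension of the Gill–Massar inequality to entanglement depth $k$, whose asymptotically sharp constant we compute at every full-rank state. The upper bound uses a trace norm embedding of low-rank matrices.

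## 1 Introduction

Learning a $d$-dimensional state of rank at most $r$ to trace distance $\varepsilon$ takes order $dr^2/\varepsilon^2$ copies if they are measured one at a time, and order $dr/\varepsilon^2$ if they are measured together. The gap is usually credited to entanglement in the measurement. To quantify this, Chen, Li, and Liu [CLL24] studied *block protocols*, which measure at most $k$ fresh copies at a time and keep only classical records. Their complexity is now known to be

$$\Theta\Big(\frac{dr}{\varepsilon^2}\max\Big\{1,\frac r{\sqrt k}\Big\}\Big).\tag{1}$$

For $r=d$, the upper bound is due to Pelecanos, Spilecki, and Wright [PSW26] and the lower bound to Keskin, Luo, Majid, and Radzihovsky [KLMR26]. Nayak and Zhou [NZ26] independently proved (1) for every rank.

A block protocol is restricted in two ways. It entangles at most $k$ copies, and it must name those copies before measuring them. The usual measure of multipartite entanglement, *depth*, imposes only the first restriction. The proof in [KLMR26] suggests that the difference matters. It converts a measurement on one block into a pure-state decomposition of $\rho^{\otimes k}$, and the square root comes from averaging over the whole decomposition. No such bound holds for the individual vectors. We therefore ask:

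> *Is the square root a limit of $k$-partite entanglement? How many copies does tomography need if only the entanglement depth of the measurement is bounded?*

### 1.1 Our Results

We write $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

**Definition 1.1 (Entanglement depth of a measurement).** A vector in $(\mathbb C^d)^{\otimes n}$ is *$k$-producible* if it is a tensor product over some partition of the copies into groups of size at most $k$. An operator is $k$-producible if it is a nonnegative combination of projectors onto such vectors, whose partitions may differ. A POVM has *depth at most $k$* if the effect of every event is $k$-producible.

Depth one means that the measurement is separable. Every adaptive block protocol with blocks of size $k$ has depth at most $k$.

The definition has two operational readings. First, apply the measurement to halves of $n$ maximally entangled pairs. The other halves are left in a state proportional to the transposed effect, so depth counts how many parties the measurement can entangle.

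Second, a finite POVM has depth at most $k$ exactly when a block protocol can implement it up to a heralded failure whose probability is less than one and independent of the input. To implement it, write the effects as sums of terms $w|v\rangle\langle v|$ with $v$ a $k$-producible unit vector. Pick a term uniformly, test each factor of $v$, and keep a success with probability $w$.

**Problem 1.2 (Tomography at depth $k$).** Using a POVM of depth at most $k$ on $\rho^{\otimes n}$, output a state $\widehat\rho$ such that $\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$, for every $\rho$ of rank at most $r$.

To our knowledge, for $k\ge2$ the only bounds available for this problem were the upper bound (1) and the unrestricted lower bound $\Omega(dr/\varepsilon^2)$ [SSW25]. Neither is tight in general.

**Theorem 1.3 (Copy complexity at depth $k$).** *For all $d\ge2$, $1\le r\le d$, $k\ge1$, and $0<\varepsilon\le10^{-4}$, the least number of copies that solves Problem 1.2 satisfies*

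$$n^\star\asymp\frac{dr}{\varepsilon^2}\max\Big\{1,\frac rk\Big\}.$$

Thus depth $k$ is worth exactly as much as block size $k^2$. The unrestricted rate requires depth of order $r$, and depth $r$ achieves it. Depth does not bound the size of the apparatus, and our measurement acts jointly on many copies. By (1), a block protocol needs blocks of size $\Omega(\min\{k,r\}^2)$ to match it.

The lower bound comes from an exact statement about Fisher information. Let $J_M(\rho)$ be the Fisher information matrix of a POVM $M$ on $n$ copies. Let $Q_\rho$ be the quantum Fisher information matrix of one copy, defined by the symmetric logarithmic derivative. Put

$$\mathcal F_M(\rho)=\operatorname{Tr}\big(Q_\rho^{-1}J_M(\rho)\big).$$

Gill and Massar [GM00] proved that $\mathcal F_M(\rho)\le n(d-1)$ for separable measurements.

**Theorem 1.4 (Sharp Gill–Massar inequality at depth $k$).** *Let $\rho$ have eigenvalues $\mu_1,\dots,\mu_d>0$, and define*

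$$\kappa_i=\sum_{j=1}^d\min\Big\{1,\frac{\mu_j}{\mu_i}\Big\},\qquad g_k(\rho)=\sum_{i=1}^d\min\{k,\kappa_i\}-1.$$

*For every $n$, every POVM $M$ of depth at most $k$ on $n$ copies satisfies*

$$\mathcal F_M(\rho)\le n\,g_k(\rho)\le n(kd-1).$$

*For every $\rho$ and $k$, there are POVMs $M_n$ of depth at most $k$ with $\mathcal F_{M_n}(\rho)/n\to g_k(\rho)$.*

The smallest $\kappa_i$ is $1/\|\rho\|_{\rm op}$, so $g_k(\rho)=kd-1$ exactly when $\|\rho\|_{\rm op}\le1/k$. At the maximally mixed state, each added unit of depth contributes exactly $d$, from the Gill–Massar value $d-1$ up to the quantum Cramér–Rao value $d^2-1$. For comparison, two-copy blocks give at most $3(d-1)/2$ per copy [ZH18], while depth two gives $2d-1$. The theorem is also a witness: a measurement with $\mathcal F_M(\rho)>n\,g_k(\rho)$ has depth greater than $k$.

**Organization.** Section 2 outlines the proofs, Section 3 discusses earlier work, and Section 4 collects the tools. Section 5 derives Theorem 1.3 from Theorem 1.4 and an embedding result. These are proved in Sections 7 and 6, respectively.

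## 2 Technical Overview

### 2.1 An Additive Matrix

As in [KLMR26], a measurement corresponds to a decomposition of $\rho^{\otimes n}$ into pure states $u$. Its Fisher information is governed by the fluctuations of the *unfolded matrix* $G(u)$, the sum of the one-copy marginals of $u$. The chain rule used for block protocols is unavailable here, because the groups are not chosen in rounds.

We subtract from $G(u)^2$ a term $S(u)$ built from the two-copy marginals. This term is linear in $|u\rangle\langle u|$, so its mean does not depend on the measurement. The difference $\Gamma(u)=G(u)^2-S(u)$ is additive under tensor products, and we prove that $\Gamma\preceq tG$ for every vector on $t$ copies. This bounds each outcome separately, whatever its partition, and gives $\mathcal F_M\le n(kd-1)$. Fano's inequality and a log-Sobolev inequality then give the copy lower bound.

### 2.2 Slater Determinants and the Upper Bound

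Slater determinants satisfy $\Gamma=tG$. A prescribed block of $k$ copies is totally antisymmetric with probability at most $1/k!$, so a block protocol rarely sees them at full size. Among many copies in a common $k$-dimensional space, however, there are many possible groupings. Keyl's measurement exploits this. Its effects are mixtures of products of Slater determinants, one for each column of a Young diagram. It therefore has depth at most $k$ on any number of $k$-dimensional systems.

Our protocol maps each copy to a classical label and a $k$-dimensional system, and runs Keyl's measurement on each label class. The labels must retain enough information about every low-rank state. We show that $O(d/r)$ random maps into dimension $O(r)$ preserve all trace distances between rank-$r$ states up to a constant. Mutually unbiased bases then reduce the dimension to $k$.

## 3 Related Work

**Tomography with block protocols.** Besides (1), we use two parts of [KLMR26]: the expression of the score through the unfolded matrix, which has a two-copy antecedent in [ZH18], and the combination of Fano's inequality [XR17] with a log-Sobolev comparison [ALPC19]. Our hard family varies the support as the graph of a matrix, as in [NZ26]. Keyl's measurement [Key06] was analyzed by O'Donnell and Wright [OW16].

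**Fisher information and entangled measurements.** The case $k=1$ of Theorem 1.4 is due to Gill and Massar [GM00]. The case $k\ge d$ concerns the unrestricted asymptotic limit, which is described by local asymptotic normality [HM08, KG09]. The new content is the range in between. Yi et al. [YZH+] separate genuinely three-copy measurements from biseparable ones in the estimation of three parallel spins.

**Entanglement depth.** Depth and producibility come from [SM01, GTB05]. Hyllus et al. [HLK+12] and Tóth [Tót12] bound the Fisher information of $k$-producible *probe states*. In our setting the states are unentangled and the restriction is on the measurement. The trace of our inequality $\Gamma\preceq tG$ is an $SU(d)$ spin squeezing inequality. Vitagliano, Hyllus, Egusquiza, and Tóth [VHET11] proved it for $t\le2$, and for general $t$ it can be deduced from the bound on the unfolded matrix in [CLL24]. We need the matrix form to treat low rank and to obtain the exact constant.

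**Dimension reduction.** Harrow, Montanaro, and Short [HMS15] and Sen [Sen18] study quantum dimension reduction, the latter with a classical block label. Our embedding holds for all low-rank matrices simultaneously. Its proof borrows the ordering of coordinates by size from the analysis of $\ell_1$ embeddings of sparse vectors [BGI+08].

## 4 Preliminaries

The $k$-producible operators form a closed convex cone. They are preserved by tensor products and by conjugation with products of one-copy operators. Coarse-graining a POVM does not increase its depth. We write $H^{(\ell)}$ for $H$ acting on copy $\ell$.

### 4.1 Fisher Information

Let $M$ be a finite POVM and $p_z=\operatorname{Tr}(M_z\rho^{\otimes n})$. When $p_z>0$, let $D_z$ be the unique Hermitian matrix such that $\operatorname{Tr}(\rho D_z)=0$ and the derivative of $\log p_z$ in each traceless Hermitian direction $H$ is $\operatorname{Tr}(HD_z)$.

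For full-rank $\rho$, write $H=(\rho L+L\rho)/2$. Then $\operatorname{Tr}(\rho L)=0$, the quantum Fisher information in direction $H$ is $\operatorname{Tr}(\rho L^2)$, and the score is $\operatorname{Re}\operatorname{Tr}(\rho LD_z)$. So $D_z$ represents the score in the inner product $Q_\rho$, and

$$\mathcal F_M(\rho)=\sum_{z:\,p_z>0}p_z\operatorname{Tr}(\rho D_z^2).\tag{2}$$

We use (2) to define $\mathcal F_M$ at singular states. Each term is nonnegative and continuous where $p_z>0$, so $\mathcal F_M$ is lower semicontinuous. The bound $n(kd-1)$ therefore extends from full-rank states to all states.

Splitting effects cannot decrease $\mathcal F_M$, and for general outcome spaces $\mathcal F_M$ is the supremum over finite coarse-grainings [KLMR26, Section 4.2]. To bound it at depth $k$, we may thus assume that $M_z=|v_z\rangle\langle v_z|$ for finitely many nonzero $k$-producible vectors $v_z$.

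For a unit vector $u$, define the unfolded matrix by $\operatorname{Tr}(HG(u))=\sum_\ell\langle u|H^{(\ell)}|u\rangle$.

**Fact 4.1 (Scores and decompositions [KLMR26, Section 4.3]).** *Let $\rho$ have full rank, let $M_z=|v_z\rangle\langle v_z|$, and put $u_z=(\rho^{1/2})^{\otimes n}v_z/\sqrt{p_z}$. Then*

$$\sum_zp_z|u_z\rangle\langle u_z|=\rho^{\otimes n},\qquad D_z=\rho^{-1/2}\big(G(u_z)-n\rho\big)\rho^{-1/2}.$$

Writing $\mathbb E$ for the average over this decomposition, (2) becomes

$$\mathcal F_M(\rho)=\operatorname{Tr}\big(\rho^{-1}\,\mathbb E(G-n\rho)^2\big).\tag{3}$$

Every finite decomposition of $\rho^{\otimes n}$ arises in this way, and $u_z$ is $k$-producible exactly when $v_z$ is.

### 4.2 Keyl's Measurement

The *Slater determinant* of an $s$-dimensional subspace is the antisymmetric unit vector on $s$ copies of that subspace. A *flag vector* is a tensor product of Slater determinants of nested subspaces, with the copies in any order.

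Schur–Weyl duality gives $(\mathbb C^k)^{\otimes N}=\bigoplus_\lambda\mathsf{Sp}_\lambda\otimes\mathsf V_\lambda$, where $\lambda$ has at most $k$ rows. Let $h_\lambda\in\mathsf V_\lambda$ be the unit highest weight vector. Keyl's measurement has outcomes $(\lambda,U)$. Its density with respect to Haar measure is

$$\dim\mathsf V_\lambda\cdot U^{\otimes N}\big(I_{\mathsf{Sp}_\lambda}\otimes|h_\lambda\rangle\langle h_\lambda|\big)(U^\dagger)^{\otimes N}.$$

**Fact 4.2 ([OW16, Theorem 1.2]).** *On input $\tau^{\otimes N}$, the estimate $\widehat\tau=U\operatorname{diag}(\lambda/N)U^\dagger$ satisfies $\mathbb E\|\widehat\tau-\tau\|_F^2\le(4k-3)/N$.*

**Lemma 4.3.** *Every effect of Keyl's measurement on $(\mathbb C^k)^{\otimes N}$, including the identity, is a finite nonnegative combination of projectors onto flag vectors. In particular, the measurement has depth at most $k$.*

*Proof.* Take the tensor product, over the columns of $\lambda$, of $e_1\wedge\dots\wedge e_s$, where $s\le k$ is the column length. This flag vector has weight $\lambda$ and is annihilated by the raising operators, so it has the form $w\otimes h_\lambda$. By Schur's lemma, averaging its projector over permutations of the copies gives a multiple of $I_{\mathsf{Sp}_\lambda}\otimes|h_\lambda\rangle\langle h_\lambda|$. The map $U^{\otimes N}$ preserves flag vectors. Flag vectors form a compact set, so Carathéodory's theorem replaces integrals by finite sums. ∎

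### 4.3 Gaussian and Information Inequalities

**Fact 4.4 (See [Led01, AS17]).** *Let $Z$ be a standard Gaussian vector in $\mathbb R^\nu$.*

1. *For locally Lipschitz $f$, $\operatorname{Ent}(f(Z)^2)\le2\,\mathbb E\|\nabla f(Z)\|_2^2$.*
2. *If $f$ is $\Lambda$-Lipschitz, then $\Pr[f(Z)\le\mathbb Ef(Z)-x]\le e^{-x^2/(2\Lambda^2)}$.*
3. *(Urysohn.) If $K$ is a convex body and $B$ is the unit ball, then*
$$(\operatorname{vol}K/\operatorname{vol}B)^{1/\nu}\le\mathbb E\sup\nolimits_{y\in K}\langle Z,y\rangle\big/\mathbb E\|Z\|_2 .$$
4. *A real standard Gaussian $m\times s$ matrix has expected operator norm at most $\sqrt m+\sqrt s$. There is a constant $C_0$ such that a complex Gaussian $m\times s$ matrix with entries of variance one and $m\ge C_0s$ has squared operator norm at most $1.1m$ with probability at least $3/4$.*

**Fact 4.5 (Fano's inequality; see [XR17]).** *Suppose that every set $\mathcal S_z$ has prior mass at most $\beta<1$ and that $\Pr[X\in\mathcal S_Y]\ge1/2$. Then $I(X;Y)\ge\frac12\log(1/\beta)-\log2$.*

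## 5 Proof of the Main Theorem

### 5.1 The Lower Bound

Suppose $M$ solves Problem 1.2. Round its output to a finite net. This gives a finite POVM of depth at most $k$ whose outputs $\widehat\rho_z$ have trace norm error at most $3\varepsilon$ with probability at least $2/3$.

Let $s=\min\{r,\lfloor d/2\rfloor\}$, $m=d-s$, and $\nu=2ms$. Then $s\ge r/3$ and $m\ge\max\{s,d/2\}$. Draw $X\in\mathbb C^{m\times s}$ with independent real and imaginary parts of law $\mathcal N(0,\sigma^2)$, where $\sigma=1000\varepsilon/\sqrt m$. Set

$$A=\begin{pmatrix}I_s\\X\end{pmatrix},\qquad\rho_X=\frac{AA^\dagger}{\|A\|_F^2}.$$

Let $Y$ be the outcome on $\rho_X^{\otimes n}$. We bound $I(X;Y)$ from both sides.

**Information in the outcome.** Since $\operatorname{Tr}(\rho_XD_z)=0$, the gradient of $\log p_z$ with respect to $A$ is $2D_zA/\|A\|_F^2$. Its squared norm is $4\operatorname{Tr}(\rho_XD_z^2)/\|A\|_F^2$. As $\|A\|_F^2\ge s$, equation (2) and Theorem 1.4 show that the Fisher information $J(X)$ in the $\nu$ real coordinates of $X$ satisfies $\operatorname{Tr}J(X)\le4nkd/s$.

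There is a second bound. The unit vector $A/\|A\|_F$ purifies $\rho_X$, and its derivative in each coordinate has squared norm at most $1/s$. By the Braunstein–Caves inequality [BC94], each diagonal entry of $J(X)$ is at most $4n/s$. Hence $\operatorname{Tr}J(X)\le8nd$, and together

$$\operatorname{Tr}J(X)\le8nd\min\{k,s\}/s.$$

The function $\sqrt{p_z(X)}$ is the norm of a smooth vector-valued function. It is therefore locally Lipschitz, and its gradient vanishes almost everywhere on its zero set. Fact 4.4(1) gives

$$I(X;Y)=\sum_z\operatorname{Ent}(p_z(X))\le\frac{\sigma^2}2\,\mathbb E\operatorname{Tr}J(X)\le\frac{4\sigma^2nd\min\{k,s\}}s.\tag{4}$$

**Information required.** Define

$$\mathcal S_z=\{X:\|X\|_F^2\le s,\ \|\rho_X-\widehat\rho_z\|_1\le3\varepsilon\}.$$

Markov's inequality gives $\Pr[\|X\|_F^2>s]\le2\cdot10^6\varepsilon^2\le1/50$, so $\Pr[X\in\mathcal S_Y]\ge1/2$.

Take $X,X'\in\mathcal S_z$, and let $a=\|A\|_F^{-2}\ge1/(2s)$ and $a'=\|A'\|_F^{-2}$. The upper left and lower left blocks of $\rho_X-\rho_{X'}$ give $s|a-a'|\le6\varepsilon$ and $\|aX-a'X'\|_1\le6\varepsilon$. Also $\|X'\|_1\le\sqrt s\|X'\|_F\le s$. Hence $a\|X-X'\|_1\le12\varepsilon$, and $\mathcal S_z$ lies in a trace norm ball of radius $24s\varepsilon$.

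For a standard Gaussian $Z\in\mathbb C^{m\times s}\cong\mathbb R^\nu$, we have $\mathbb E\|Z\|_{\rm op}\le4\sqrt m$ and $\mathbb E\|Z\|_F\ge\sqrt{\nu-1}\ge\sqrt{ms}$. By Urysohn's inequality, the unit trace norm ball has volume at most $(4/\sqrt s)^\nu(2\pi e/\nu)^{\nu/2}$. The prior density is at most $(2\pi\sigma^2)^{-\nu/2}$. Each $\mathcal S_z$ therefore has mass at most

$$\Big(\frac{96\sqrt{e/2}\;\varepsilon}{\sigma\sqrt m}\Big)^\nu\le e^{-2\nu}.$$

Fact 4.5 gives $I(X;Y)\ge\nu-\log2\ge ms$. Comparing with (4),

$$n\ge\frac{m^2s^2}{4\cdot10^6\,\varepsilon^2d\min\{k,s\}}\gtrsim\frac{dr^2}{\varepsilon^2\min\{k,r\}}.\qquad∎$$

### 5.2 The Upper Bound

We use the following result, proved in Section 6.

**Proposition 5.1 (Trace norm embedding).** *There is an absolute constant $C_1$ with the following property. For all positive integers $d,b,m$ with $m\ge100b$, there are $L=\lceil C_1d/m\rceil$ matrices $V_j\in\mathbb C^{m\times d}$ such that $\sum_jV_j^\dagger V_j\preceq I$ and*

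$$\sum_{j=1}^L\|V_j\Delta V_j^\dagger\|_1\ge\tfrac13\|\Delta\|_1$$

*for every Hermitian $\Delta$ of rank at most $b$.*

We may assume $k\le r$. Choose a power of two $q$ with $200r/k\le q<400r/k$, and apply the proposition with $b=2r$ and $m=qk$. Then $Lm\lesssim d$.

Identify $\mathbb C^m$ with $\mathbb C^q\otimes\mathbb C^k$. Let $\phi$ range over the vectors of $q+1$ mutually unbiased bases of $\mathbb C^q$. They satisfy [KR05]

$$\sum_\phi|\phi\rangle\langle\phi|=(q+1)I,\qquad\sum_\phi|\phi\rangle\langle\phi|^{\otimes2}=I+\mathsf{Swap}.$$

For each label $\alpha=(j,\phi)$, define

$$K_\alpha=(q+1)^{-1/2}(\langle\phi|\otimes I_k)V_j:\mathbb C^d\to\mathbb C^k.$$

Then $\sum_\alpha K_\alpha^\dagger K_\alpha\preceq I$.

The second identity above gives $\sum_\phi|\langle\phi|B|\phi\rangle|^2\ge\|B\|_F^2$ for every $q\times q$ matrix $B$. Apply this to the $k^2$ blocks of $V_j\Delta V_j^\dagger$, and then use Cauchy–Schwarz on the $Lm$ singular values. For Hermitian $\Delta$ of rank at most $2r$, we obtain

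$$\sum_\alpha\|K_\alpha\Delta K_\alpha^\dagger\|_F^2\ge\frac{\sum_j\|V_j\Delta V_j^\dagger\|_F^2}{(q+1)^2}\ge\frac{\|\Delta\|_1^2}{9(q+1)^2Lm}\gtrsim\frac{k^2}{dr^2}\|\Delta\|_1^2.\tag{5}$$

**The protocol.**

1. Apply to each copy the instrument with Kraus operators $K_\alpha$, completed by an outcome on which the copy is discarded. Let $N_\alpha$ copies receive label $\alpha$.
2. Apply Keyl's measurement to the systems with label $\alpha$, obtaining $\widehat\tau_\alpha$. Set $\widehat\sigma_\alpha=(N_\alpha/n)\widehat\tau_\alpha$, which is zero if $N_\alpha=0$.
3. Output a state $\widehat\rho$ of rank at most $r$ that minimizes $\sum_\alpha\|K_\alpha\widehat\rho K_\alpha^\dagger-\widehat\sigma_\alpha\|_F^2$.

**Depth.** Fix the sequence of labels. The corresponding effect is a tensor product of one-copy effects and of Keyl effects conjugated by $K_\alpha^{\otimes N_\alpha}$. It is $k$-producible by Lemma 4.3. Sums and integrals preserve this, so the protocol has depth at most $k$.

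**Error.** Write $\sigma_\alpha=K_\alpha\rho K_\alpha^\dagger=w_\alpha\tau_\alpha$ with $\tau_\alpha$ a state. Then $N_\alpha$ is binomial with parameters $n,w_\alpha$. Given the labels, the systems with label $\alpha$ are independent copies of $\tau_\alpha$. We have

$$\widehat\sigma_\alpha-\sigma_\alpha=\frac{N_\alpha}n(\widehat\tau_\alpha-\tau_\alpha)+\Big(\frac{N_\alpha}n-w_\alpha\Big)\tau_\alpha.$$

Fact 4.2 gives $\mathbb E\|\widehat\sigma_\alpha-\sigma_\alpha\|_F^2\le2(4k-3)w_\alpha/n+2w_\alpha/n\le8kw_\alpha/n$. Since $\rho$ is feasible in step 3 and $\sum_\alpha w_\alpha\le1$,

$$\mathbb E\sum_\alpha\|K_\alpha(\widehat\rho-\rho)K_\alpha^\dagger\|_F^2\le4\,\mathbb E\sum_\alpha\|\widehat\sigma_\alpha-\sigma_\alpha\|_F^2\le\frac{32k}n.$$

By (5), $\mathbb E\|\widehat\rho-\rho\|_1^2\lesssim dr^2/(kn)$. Markov's inequality completes the proof of Theorem 1.3. ∎

## 6 A Trace Norm Embedding of Low-Rank Matrices

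Let $Z_1,\dots,Z_L$ be independent $m\times d$ matrices with independent complex Gaussian entries of variance $1/m$. Fix $\eta=1/10$. For an isometry $X\in\mathbb C^{d\times a}$, define

$$f(X)=\frac1{La}\sum_{j=1}^L\log\det\big(\eta^2I_a+X^\dagger Z_j^\dagger Z_jX\big).$$

The regularization makes $f$ Lipschitz. The determinant factors along a Gram–Schmidt process, which lets us treat all spectra at once.

**Lemma 6.1.** *If $C_1$ is large enough, then with positive probability both of the following hold:*

1. *$L^{-1}\sum_jZ_j^\dagger Z_j\preceq1.1I$;*
2. *$f(X)\ge-0.1$ for every isometry $X$ with $1\le a\le\min\{b,d\}$ columns.*

*Proof of Proposition 5.1.* Fix matrices as in the lemma. Write $\Delta=\sum_{i=1}^a\delta_i|x_i\rangle\langle x_i|$ with orthonormal $x_i$ and $|\delta_1|\ge\dots\ge|\delta_a|>0$.

For a fixed $j$, let $y_i=Z_jx_i$ and $\tilde y_i=y_i\oplus\eta e_i\in\mathbb C^{m+a}$. Apply Gram–Schmidt to the $\tilde y_i$ in order, obtaining orthonormal vectors $q_i$. Put $R_{j,i}=|\langle q_i|\tilde y_i\rangle|^2$.

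The matrix $W=\sum_i\operatorname{sgn}(\delta_i)|q_i\rangle\langle q_i|$ has operator norm one, and

$$\operatorname{sgn}(\delta_i)\langle\tilde y_i|W|\tilde y_i\rangle\ge2R_{j,i}-\|\tilde y_i\|^2=2R_{j,i}-\|y_i\|^2-\eta^2.$$

Replacing $\tilde y_i$ by $y_i\oplus0$ changes $|\tilde y_i\rangle\langle\tilde y_i|$ by at most $2\eta\|y_i\|+\eta^2$ in trace norm. Using also $R\ge1+\log R$, we get

$$\|Z_j\Delta Z_j^\dagger\|_1\ge\sum_i|\delta_i|\big(2+2\log R_{j,i}-\|y_i\|^2-2\eta\|y_i\|-2\eta^2\big).\tag{6}$$

Let $X_c=(x_1,\dots,x_c)$. The product $R_{j,1}\cdots R_{j,c}$ is the Gram determinant of $\tilde y_1,\dots,\tilde y_c$, which equals $\det(\eta^2I_c+X_c^\dagger Z_j^\dagger Z_jX_c)$. Summation by parts, with $\delta_{a+1}=0$, gives

$$\frac1L\sum_{j,i}|\delta_i|\log R_{j,i}=\sum_{c=1}^a(|\delta_c|-|\delta_{c+1}|)\,c\,f(X_c)\ge-0.1\|\Delta\|_1.$$

The averages over $j$ of $\|y_i\|^2$ and $\|y_i\|$ are at most $1.1$ and $1.05$. Averaging (6) therefore yields

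$$\frac1L\sum_j\|Z_j\Delta Z_j^\dagger\|_1\ge(2-0.2-1.1-0.21-0.02)\|\Delta\|_1=0.47\|\Delta\|_1.$$

Take $V_j=Z_j/\sqrt{1.1L}$. ∎

*Proof of Lemma 6.1.* Let $Z$ be the $Lm\times d$ matrix obtained by stacking the $Z_j$. The first assertion holds with probability at least $3/4$ by Fact 4.4(4).

The function $x\mapsto\log(\eta^2+x^2)$ is $10$-Lipschitz. By Mirsky's inequality for singular values and Cauchy–Schwarz, $f(X)$ is a $10/\sqrt{La}$-Lipschitz function of $ZX$ in Frobenius norm.

For fixed $X$, the determinant of $X^\dagger Z_j^\dagger Z_jX$ is distributed as $\prod_{i=0}^{a-1}\gamma_{m-i}/m$, where $\gamma_s$ is a Gamma variable of shape $s$. Jensen's inequality gives $\mathbb E\log\gamma_s\ge-\log\mathbb E\gamma_s^{-1}=\log(s-1)$. Hence $\mathbb Ef(X)\ge\log(1-a/m)\ge-0.02$.

The real coordinates of $ZX$ are independent with variance $1/(2m)$, so Fact 4.4(2) gives

$$\Pr[f(X)<-0.07]\le e^{-Lma/40000}.$$

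The isometries with $a$ columns have a $10^{-3}$-net in operator norm of size at most $2001^{2da}\le e^{16da}$. Since $Lm\ge C_1d$, for large $C_1$ a union bound over all $a$ and all net points fails with probability at most $1/4$. When the first assertion holds, moving $X$ to its nearest net point changes $f$ by at most $10\sqrt{1.1}\cdot10^{-3}\le0.011$. ∎

## 7 Fisher Information at Bounded Depth

For a unit vector $u$ on any number of copies, define Hermitian $d\times d$ matrices $S(u)$ and $\Gamma(u)$ by

$$\operatorname{Tr}(HS(u))=\sum_{\ell\ne\ell'}\langle u|H^{(\ell)}\mathsf{Swap}_{\ell\ell'}|u\rangle,\qquad\Gamma(u)=G(u)^2-S(u).$$

Given an orthonormal basis of $\mathbb C^d$, write $E_{ij}=\sum_\ell|e_i\rangle\langle e_j|^{(\ell)}$ and $N_i=E_{ii}$. Brackets $\langle\cdot\rangle$ denote expectation in $u$, so $G_{ij}=\langle E_{ji}\rangle$.

**Lemma 7.1 (Properties of $\Gamma$).**

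1. *$G$ and $\Gamma$ are invariant under permutations of the copies and additive under tensor products.*
2. *For any state $\omega$ and any pure-state decomposition of $\omega^{\otimes n}$, we have $\mathbb EG=n\omega$ and $\mathbb E(G-n\omega)^2=\mathbb E\Gamma-n\omega^2$.*
3. *The Slater determinant of a $t$-dimensional subspace with projector $P$ has $G=P$ and $\Gamma=tP$.*
4. *Every unit vector on $t$ copies satisfies $\Gamma\preceq tG$.*

By parts 1 and 4, every $k$-producible unit vector satisfies $\Gamma\preceq kG$. We prove the two halves of Theorem 1.4 from the lemma, and then prove the lemma.

### 7.1 The Inequality

Take a decomposition of $\rho^{\otimes n}$ into $k$-producible vectors. Work in an eigenbasis of $\rho$, and let $C=\mathbb E(G-n\rho)^2$. The lemma gives $C\preceq n(k\rho-\rho^2)$, so

$$C_{ii}\le n\mu_i(k-\mu_i).$$

A second bound holds for every decomposition. For $j\ne i$, Cauchy–Schwarz bounds $|G_{ij}|^2$ by both $\langle E_{ij}E_{ji}\rangle$ and $\langle E_{ji}E_{ij}\rangle$. These have means $n\mu_i$ and $n\mu_j$, so $\mathbb E|G_{ij}|^2\le n\min\{\mu_i,\mu_j\}$. Likewise,

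$$\mathbb E(G_{ii}-n\mu_i)^2\le\mathbb E\langle(N_i-n\mu_i)^2\rangle=n\mu_i(1-\mu_i).$$

Summing over $j$ gives $C_{ii}\le n\mu_i(\kappa_i-\mu_i)$. By (3),

$$\mathcal F_M(\rho)=\sum_i\frac{C_{ii}}{\mu_i}\le n\sum_i\big(\min\{k,\kappa_i\}-\mu_i\big)=n\,g_k(\rho).\qquad∎$$

### 7.2 Attaining the Constant

Since $\kappa_i\le d$, we may assume $k\le d$. By Fact 4.1, it suffices to construct decompositions of $\rho^{\otimes n}$ into $k$-producible vectors.

For $X\succeq0$ with eigenvalues $x_j$, let $\Psi(X)$ have the same eigenvectors and the eigenvalues $\sum_j\min\{x_i,x_j\}$. Equivalently, $\Psi(X)=\frac12\sum_j(X+x_jI-|X-x_jI|)$. Thus $\Psi$ is continuous and homogeneous of degree one.

**Flag vectors.** Suppose a flag vector contains $c_s$ determinants of size $s$, with nested projectors $P_s$. Lemma 7.1 gives $G=\sum_sc_sP_s$ and $\Gamma=\sum_ssc_sP_s$. In a basis adapted to the flag, $G$ has eigenvalues $x_i=\sum_{s\ge i}c_s$. The corresponding eigenvalues of $\Gamma$ are

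$$\sum_{s\ge i}sc_s=\sum_j\ \sum_{s\ge\max\{i,j\}}c_s=\sum_j\min\{x_i,x_j\}.$$

Hence $\Gamma=\Psi(G)$ for every flag vector.

**States of rank $k$.** Let $\omega=TT^\dagger$ be a state with $T:\mathbb C^k\to\mathbb C^d$ injective. The map $T^{\otimes N}$ sends flag vectors to multiples of flag vectors. By Lemma 4.3, $\omega^{\otimes N}$ has a finite decomposition into $k$-producible flag vectors.

For this decomposition, Lemma 7.1 gives $\mathbb E\|G-N\omega\|_F^2\le\mathbb E\operatorname{Tr}\Gamma\le kN$. So $G/N\to\omega$ in probability, and bounded convergence gives

$$\mathbb E\Gamma/N=\mathbb E\Psi(G/N)\to\Psi(\omega).\tag{7}$$

**General states.** By continuity, choose $\theta>0$ with $\sum_j\min\{\mu_j,\theta\}=k\theta$. The vector $(\min\{\mu_j/\theta,1\})_j$ lies in $[0,1]^d$ and has sum $k$. It is therefore a convex combination of indicator vectors of $k$-element sets $B$, with weights $\pi_B>0$. Each such $B$ contains every $j$ with $\mu_j\ge\theta$.

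Let $P_B$ project onto the eigenvectors indexed by $B$, and put

$$\omega_B=\theta P_B+(\rho-\theta I)_+.$$

Each $\omega_B$ is a state of rank $k$, and $\sum_B\pi_B\omega_B=\rho$.

Decompose $\rho^{\otimes n}$ by drawing an independent label $B\sim\pi$ for each copy and then decomposing each label class into flag vectors as above. Every resulting vector is $k$-producible. Additivity, (7), and the law of large numbers give $\mathbb E\Gamma/n\to\sum_B\pi_B\Psi(\omega_B)$. We compute the $i$th diagonal entry of this limit.

If $\mu_i\le\theta$, then $\Psi(\omega_B)_{ii}$ equals $k\theta$ when $i\in B$ and zero otherwise. The event $i\in B$ has probability $\mu_i/\theta$, so the entry is $k\mu_i$.

If $\mu_i>\theta$, then for every $B$,

$$\Psi(\omega_B)_{ii}=k\theta+\sum_j\big(\min\{\mu_i,\mu_j\}-\theta\big)_+=\sum_j\min\{\mu_i,\mu_j\}=\kappa_i\mu_i.$$

In both cases the entry is at least $\mu_i\min\{k,\kappa_i\}$. By (3) and Lemma 7.1(2), the corresponding POVMs satisfy $\lim_n\mathcal F_{M_n}(\rho)/n\ge g_k(\rho)$. Section 7.1 gives the reverse inequality, which completes the proof of Theorem 1.4. ∎

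### 7.3 Proof of Lemma 7.1

Permutation invariance and the additivity of $G$ are immediate. Suppose two copies are in a product state $\omega\otimes\omega'$. Their two ordered pairs contribute $\omega\omega'+\omega'\omega$ to $S$. Therefore

$$S(u\otimes v)=S(u)+S(v)+G(u)G(v)+G(v)G(u).$$

The cross terms cancel those of $G(u\otimes v)^2$, which proves part 1.

Both $G$ and $S$ are linear in $|u\rangle\langle u|$. Hence $\mathbb EG=n\omega$ and $\mathbb ES=n(n-1)\omega^2$, which gives part 2.

For part 3, each one-copy marginal is $P/t$ and each swap acts as $-1$. So $G=P$ and $S=-(t-1)P$.

For part 4, let $e_1$ be an arbitrary unit vector. We must show that $(G^2)_{11}\le S_{11}+tG_{11}$. Complete $e_1$ to an orthonormal basis in which $Ge_1\in\operatorname{span}(e_1,e_2)$. Then

$$(G^2)_{11}=\langle N_1\rangle^2+|\langle E_{21}\rangle|^2.$$

Expanding the swap gives $S_{11}=\sum_j\langle T_j\rangle$, where

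$$T_j=\sum_{\ell\ne\ell'}|e_1\rangle\langle e_j|^{(\ell)}\,|e_j\rangle\langle e_1|^{(\ell')}=E_{1j}E_{j1}-N_1.$$

For $j\ge3$, the operator $T_j$ sends a basis word to the sum of all words obtained by exchanging one letter $1$ with one letter $j$. On the words with given letter counts, it is the adjacency matrix of a regular graph of degree $N_1N_j$. Hence $T_j\succeq-N_1N_j$.

Put $N=N_1+N_2$, so that $\sum_{j\ge3}N_j=t-N$. Summing over $j$ gives

$$S_{11}+tG_{11}\ge\langle W\rangle,\qquad W=N_1^2+E_{12}E_{21}+(N-2)N_1.$$

It remains to prove that

$$\langle N_1\rangle^2+|\langle E_{21}\rangle|^2\le\langle W\rangle.\tag{8}$$

The operators $N_1$, $E_{21}$, and $W$ commute with $N$, and the left side of (8) is convex in the state. We may therefore assume that $u$ is an eigenvector of $N$. There are three cases.

- If $N=0$, both sides vanish.
- If $N\ge2$, the last term of $W$ is nonnegative. Cauchy–Schwarz gives $\langle N_1\rangle^2\le\langle N_1^2\rangle$ and $|\langle E_{21}\rangle|^2\le\langle E_{12}E_{21}\rangle$.
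- If $N=1$, then $N_1$ and $N_2$ are complementary projectors on this eigenspace, and $E_{21}$ maps the range of $N_1$ isometrically onto that of $N_2$. So $W=N_1$. With $p=\langle N_1\rangle$, we have $|\langle E_{21}\rangle|^2\le p(1-p)$, and the left side of (8) is at most $p$.

This proves (8) and the lemma. ∎
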